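# The Optimal Number of Features for Distributionally Robust Feature Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-sensor system is built once and then retrained by users whose environments differ from the developer's. Safe distributionally robust feature selection protects these users by keeping every feature that one of their sparse models could select, but it does not bound how many features that takes. We study how many are needed for the squared loss. Suppose that the importance weights lie in $[1-\delta,1+\delta]$ and vary in a $k$-dimensional family. After refitting on the retained features, every user must come within $\varepsilon$ of the best model of $L_1$ norm $B$ on all features. We prove that the worst-case number of features is of order

$$\binom{k+t}{t}\frac{B^2}{\varepsilon}\qquad\text{for }\varepsilon_t<\varepsilon<\varepsilon_{t-1},\qquad \varepsilon_t=\frac1{\sinh^{2}\big((t+1)\operatorname{arccosh}(1/\delta)\big)},$$

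independently of the sample size and the number of candidates. For $\varepsilon\le1/2$, $B^2\ge2/(1-\delta)$ and $t\le\sqrt k$, our bounds match up to a factor depending only on the relative distance of $\varepsilon$ from the two thresholds. A deterministic polynomial-time algorithm attains the upper bound. In contrast, every safe rule may have to keep $2^{k-1}$ features.

## 1. Introduction

Some decisions in a learning system cannot be revised after release. A user can refit the coefficients of a model but cannot read a sensor that was never installed. *Distributionally robust feature selection (DRFS)* asks for one set of sensors that serves every plausible user, given that each user will retrain.

Hanada et al. (2026) formulated this problem for sparse linear models under covariate shift. Their method, *safe-DRFS*, removes a feature only when its coefficient is certified to vanish for all admissible importance weights. Nothing useful is discarded, but it may happen that nothing is discarded at all. Since the purpose is to reduce hardware cost, a basic question remains: **how many sensors does robustness require?**

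For one environment, order $B^2/\varepsilon$ features are necessary and sufficient to match the best model of $L_1$ norm $B$ up to error $\varepsilon$. For a $k$-parameter family of environments, one can discretize the family and take a union of such sets, at a cost exponential in $k$. This cost may look unavoidable, because exponentially many users can have disjoint optimal supports.

We show that the true cost is polynomial in $k$, and we find its exponent. The exponent is an integer that jumps at explicit accuracy levels. For example, if the weights vary by $\pm50\%$, then $\Theta(k)$ sensors are needed for a fixed $\varepsilon\in(1/48,1/3)$, and $\Theta(k^2)$ for a fixed $\varepsilon\in(1/675,1/48)$.

The key idea is to avoid following the users' sparse solutions, which are not smooth in the weights. We give all users a common ridge penalty. Their dual solutions then lie near one subspace of dimension at most $\binom{k+t}{t}$. We tune the penalty by experimental design on this subspace, and round it to a feature set without incurring any error along the subspace.

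### Related Works

**DR feature selection.** Safe-DRFS extends safe screening (El Ghaoui et al., 2012; Ndiaye et al., 2017) to uncertain weights. Swaroop et al. (2025) select features for finitely many populations through a continuous relaxation. Neither of these DR methods bounds the number of features needed for a given accuracy.

**Sparse approximation and covers.** The single-environment rate goes back to Maurey (Pisier, 1981); see Shalev-Shwartz et al. (2010) for algorithms and lower bounds. Approximate Pareto sets (Papadimitriou & Yannakakis, 2000; Compton et al., 2026) list solutions that cover all trade-offs between $k$ objectives. Their worst-case size is exponential in $k$. Our users combine the retained features linearly, which is what permits a polynomial bound.

**Reduced bases.** Solutions of a positive definite linear system with $k$ affine parameters are known to lie exponentially close, in $t$, to a subspace of dimension $\binom{k+t}{t}$ (Bachmayr & Cohen, 2015; Ohlberger & Rave, 2015). Lemma 3.1 is a dual form of this fact, sharpened by the classical Chebyshev analysis of conjugate gradients (Saad, 2003). Those results do not cover $L_1$-constrained problems, and their basis vectors may involve every feature. Our lower bound places the tridiagonal hard instance for first-order methods (see Nesterov, 2004) on the levels of a Boolean lattice.

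**Design and sparsification.** We use the ridge representation of $L_1$-type penalties (Argyriou et al., 2008), optimal design (Kiefer & Wolfowitz, 1960) and multiplicative weights (Arora et al., 2012). Lemma 3.3 is a variant of the barrier method of Batson et al. (2012), close to the dimension-free results of Chkifa et al. (2026).

### Main Contributions

First, we give a polynomial-time selection method with a finite-sample guarantee that holds simultaneously for all admissible weights and all competing linear models (Theorem 3.4). Second, we prove a matching lower bound, which determines the exponent of $k$ and the exact accuracies at which it changes (Theorem 4.1). Finally, we show that exact safety, or merely keeping the users' Lasso penalty fixed, can cost exponentially more (Theorem 4.2).

## 2. Problem Setup

**Development phase.** The developer has a response $y\in\mathbb R^n$ and a matrix $X$ with feature columns $x_1,\dots,x_d\in\mathbb R^n$. We use the inner product $\langle f,g\rangle=\frac1n\sum_i f_ig_i$ and assume $\|x_j\|\le1$, as holds for standardized features. For a positive definite operator $W$, we write $\|f\|_W^2=\langle f,Wf\rangle$. The developer chooses $S\subseteq[d]$.

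**Deployment phase.** An environment is a vector $w$ of importance weights (Shimodaira, 2000). With $W=\operatorname{diag}(w)$, the risk of a prediction vector $f$ is $L_w(f)=\|y-f\|_W^2$. For $\delta\in(0,1)$, Hanada et al. consider

$$\mathcal W_\delta=\Big\{w\in[1-\delta,1+\delta]^n:\ \sum_iw_i=n\Big\}.$$

We allow any $\mathcal W\subseteq\mathcal W_\delta$. We call it a *$k$-dimensional family* if all $w-\mathbf 1$, $w\in\mathcal W$, lie in the span of given vectors $\psi_1,\dots,\psi_k$. Examples are changes in the proportions of $k+1$ strata, mixtures of $k$ admissible environments, and weights affine in $k$ covariates. The whole set $\mathcal W_\delta$ is the case $k=n-1$.

A user refits on $S$ by weighted least squares. We compare the resulting risk with the best $L_1$-bounded model on all features:

$$L_w(S)=\min_{\operatorname{supp}(c)\subseteq S,\;c_0}L_w(Xc+c_0\mathbf 1),\qquad L_w^*=\min_{\|b\|_1\le B,\;b_0}L_w(Xb+b_0\mathbf 1).$$

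**DR feature subset.** We call $S$ *$\varepsilon$-sufficient* if

$$L_w(S)\le L_w^*+\varepsilon\max\{1,L_w^*\}\qquad\text{for all }w\in\mathcal W.$$

When $y$ is scaled so that the optimal risks are at most one, $\varepsilon$ is an additive error. Let $N=N(k,\delta,B,\varepsilon)$ be the least $s$ such that every dataset and every $k$-dimensional family admit an $\varepsilon$-sufficient set of size at most $s$.

For comparison, the weighted Lasso minimizes $L_w(Xb+b_0\mathbf 1)+\lambda\|b\|_1$, and $\mathcal S_{\rm DR}$ denotes the union of its supports over $w\in\mathcal W$. A safe rule must return a superset of $\mathcal S_{\rm DR}$.

For an integer $t\ge0$, we write throughout

$$\xi=\operatorname{arccosh}(1/\delta),\qquad \varepsilon_t=\frac1{\sinh^2((t+1)\xi)},\qquad m=\binom{k+t}{t}.$$

In particular, $\varepsilon_0=\delta^2/(1-\delta^2)$. We set $\varepsilon_{-1}=\infty$.

## 3. Proposed Method: Design-Based Distributionally Robust Feature Selection

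The method first computes a probability vector $p$ over the features and then rounds it to a set. Given $p$ with positive entries and $\gamma>0$, consider the ridge problem

$$F_w(p)=\min_{c,\,c_0}\ L_w(Xc+c_0\mathbf 1)+\gamma\sum_j\frac{c_j^2}{p_j}.\tag{1}$$

Its penalty will pay for the rounding error. We therefore seek a single $p$ for which $F_w(p)$ is small for all users.

### 3.1 A Common Dual Subspace

Define $\Gamma_p$ by $\Gamma_pf=\sum_jp_j\langle x_j,f\rangle x_j$, so that $\operatorname{tr}\Gamma_p\le1$. The dual objective of (1) is

$$D_w(\alpha;p)=2\langle y,\alpha\rangle-\|\alpha\|_{W^{-1}}^2-\gamma^{-1}\langle\alpha,\Gamma_p\alpha\rangle,\qquad\alpha\perp\mathbf 1.$$

Let $R$ be the linear map from a response to its fitted vector in (1) at $w=\mathbf 1$, and put $r=(I-R)y$. With $\Delta_\theta=\sum_e\theta_e\operatorname{diag}(\psi_e)$, define

$$Z(p)=\operatorname{span}\big\{r,\ (I-R)\Delta_\theta(R\Delta_\theta)^{l-1}r:\ 1\le l\le t,\ \theta\in\mathbb R^k\big\}.\tag{2}$$

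The $l$-th expression is a homogeneous polynomial of degree $l$ in $\theta$. Thus $Z(p)$ is spanned by one vector for each monomial of degree at most $t$, and $\dim Z(p)\le m$. Also $Z(p)\perp\mathbf 1$, because the intercept is unpenalized.

**Lemma 3.1.** *We have $F_w(p)=\max_{\alpha\perp\mathbf 1}D_w(\alpha;p)$, so $F_w$ is convex in $p$. For $w\in\mathcal W$, let $v$ be the fitted vector in (1), and let $\alpha$ maximize $D_w(\cdot\,;p)$ over $Z(p)$. Then*

$$F_w(p)\le(1+\varepsilon_t)D_w(\alpha;p),\qquad \|\alpha\|^2\le2D_w(\alpha;p),$$

$$\|W(y-v)-\alpha\|_{W^{-1}}^2\le\frac{\varepsilon_t}{1+\varepsilon_t}F_w(p).$$

The proof is in Appendix A.2.

### 3.2 A Distributionally Robust Design

By Lemma 3.1, it is enough for $p$ to represent the features well along $Z(p)$. Let $\Pi$ be the orthogonal projection onto $Z(p)$. For $\zeta>0$, define the leverage scores

$$\ell_j(p)=\big\langle\Pi x_j,(\Pi\Gamma_p\Pi+\zeta I)^{-1}\Pi x_j\big\rangle.$$

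The subspace moves when $p$ changes, so this is not a fixed design problem. However, by convexity of $F_w$, the scores need only be small on average over a sequence of designs. Starting from the uniform vector $p^1$, set

$$p_j^{i+1}\propto p_j^i\big(1+\zeta\ell_j(p^i)\big),\qquad T=\Big\lceil\frac{3\ln(2d)}{\zeta m}\Big\rceil,\qquad\bar p=\frac1T\sum_{i=1}^Tp^i.\tag{3}$$

**Lemma 3.2.** *Let $\eta\in(0,1]$ and $\zeta=\gamma\eta/4$. For all $w\in\mathcal W$ and all $(b,b_0)$,*

$$F_w(\bar p)\le(1+\eta)(1+\varepsilon_t)\big[L_w(Xb+b_0\mathbf 1)+2\gamma m\|b\|_1^2\big].$$

The proof is in Appendix A.3.

### 3.3 From the Design to a Feature Subset

A rounding error of norm $s^{-1/2}$ would ordinarily change the risk by order $s^{-1/2}$. We obtain order $s^{-1}$ by making the error orthogonal to $Z(\bar p)$, which nearly contains every user's weighted residual.

**Lemma 3.3.** *Let $p$ be a positive probability vector, $Z$ a subspace of dimension at most $m$, and $s\ge8m$ an integer. There is a set $S$ with $|S|\le s$ such that, for every $c\in\mathbb R^d$, some $h\in Xc+\operatorname{span}\{x_j:j\in S\}$ satisfies*

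$$h\perp Z,\qquad\|h\|^2\le\frac8s\sum_j\frac{c_j^2}{p_j}.$$

Appendix A.4 constructs $S$ greedily. Together, the three lemmas give the guarantee of the method.

**Theorem 3.4.** *Let $\mathcal W$ be a $k$-dimensional family, let $t\ge0$ and $s\ge8m$ be integers, and let $\tau,\eta\in(0,1]$. A deterministic algorithm finds $S$ with $|S|\le s$ such that, for all $w\in\mathcal W$ and all $(b,b_0)$,*

$$L_w(S)\le(1+\eta)\big(1+(1+\tau)\varepsilon_t\big)\left[L_w(Xb+b_0\mathbf 1)+\frac{64}{\tau}\binom{k+t}{t}\frac{\|b\|_1^2}{s}\right].$$

*It uses a number of arithmetic operations polynomial in $n,d,k,s$ and $1/\eta$.*

The proof is in Appendix A.5, and the full procedure is in Appendix A.6. No incoherence or distributional assumption is made. Since $b$ is arbitrary, one set $S$ competes with every user's entire regularization path, for any regularizer.

## 4. Optimality

Our main result bounds the number of features from both sides.

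**Theorem 4.1.** *Let $0<\varepsilon\le1/2$, $B^2\ge2/(1-\delta)$ and $t\ge0$.*

*(i) If $\varepsilon>\varepsilon_t$, then*

$$N\le\frac{800}{(1-\varepsilon_t/\varepsilon)^2}\binom{k+t}{t}\frac{B^2}{\varepsilon},$$

*and the algorithm of Theorem 3.4 attains this bound.*

*(ii) If $\varepsilon<\varepsilon_{t-1}$, then*

$$N\ge\frac{1-\varepsilon/\varepsilon_{t-1}}{16}\binom{k}{t}\frac{B^2}{\varepsilon}.$$

*In particular, for fixed $\delta$, $B$ and $\varepsilon\in(\varepsilon_t,\varepsilon_{t-1})$, we have $N=\Theta(k^t)$ as $k\to\infty$.*

The proofs are in Appendices B.1 and B.2. The lower bound applies to all selection methods, whatever their running time. For $t\le k$, the ratio of the two binomial coefficients is at most $\exp(t^2/(k-t+1))$. This is at most $e^2$ when $t\le\sqrt k$.

**Table 1.** Worst-case number of features for $\delta=1/2$ and fixed $B\ge2$.

| Fixed accuracy $\varepsilon$ | $(\frac13,\frac12]$ | $(\frac1{48},\frac13)$ | $(\frac1{675},\frac1{48})$ | $(\frac1{9408},\frac1{675})$ |
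|---|---|---|---|---|
| $N$ | $\Theta(1)$ | $\Theta(k)$ | $\Theta(k^2)$ | $\Theta(k^3)$ |

Theorem 4.1 also gives a sharp threshold for the full set $\mathcal W_\delta$. If $\varepsilon>\delta^2/(1-\delta^2)$, part (i) with $t=0$ gives a bound independent of $n$ and $d$. If $\varepsilon<\delta^2/(1-\delta^2)$, no such bound exists: apply part (ii) with $t=1$ and $k\to\infty$, noting that its families are subsets of $\mathcal W_\delta$.

Our formulation allows a small excess risk and lets users refit with less shrinkage. Both allowances are necessary for a polynomial bound.

**Theorem 4.2.** *For every $k\ge1$, there are a dataset with entries $\pm1$ and a $k$-dimensional family such that, for every $0<\lambda\le\delta$:*

*(i) Each user's Lasso solution is unique, uses one feature, and has risk at most $1-\frac34\delta^2$. Nevertheless, $|\mathcal S_{\rm DR}|=2^{k-1}$.*

*(ii) If $|S|<\frac12\exp(k\lambda^2/(8\delta^2))$, then some user's Lasso solution on $S$ is zero and has risk $1$.*

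The proof is in Appendix B.3. Users can still run the Lasso on a small set if they lower its penalty.

**Corollary 4.3.** *Let $\varepsilon_t\le\varepsilon\le1/2$, $B\ge1$ and $s=\lceil8mB^2/\varepsilon\rceil$. One can find, in polynomial time, a set $S$ with $|S|\le s$ that has the following property. For every $w\in\mathcal W$ and every $0<\lambda\le\varepsilon^{3/2}/(B\sqrt s)$, the weighted Lasso on $S$ has risk at most $L_w^*+61\varepsilon\max\{1,L_w^*\}$.*

The proof is in Appendix B.4. For $t=1$ and fixed $B$ and $\varepsilon$, a penalty of order $k^{-1/2}$ therefore suffices. By Theorem 4.2(ii), a penalty much larger than $\sqrt{(\log k)/k}$ cannot give a small excess risk with polynomially many features.

## 5. Conclusions and Future Works

For the squared loss, robustness to a $k$-dimensional family of bounded shifts multiplies the classical feature count $B^2/\varepsilon$ by a polynomial in $k$. We determined its degree away from the thresholds and gave an efficient method that attains it.

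Several questions remain open. Our bounds do not match up to constants at the thresholds themselves or when $t\gg\sqrt k$. For fixed $k$ and $\delta$, as $\varepsilon\to0$, they place $N$ between orders $B^2/\varepsilon$ and $(B^2/\varepsilon)\log^k(1/\varepsilon)$.

The proofs use the quadratic form of the loss, so they do not cover logistic regression. Like safe-DRFS, they concern weighted empirical problems. Finally, the results are worst-case statements with unoptimized constants, and we have not evaluated the method experimentally.

## Impact Statement

This work is theoretical. Its guarantees cover only the specified family of environments, so a developer should check that the family represents the intended users.

## A. Proofs for the Proposed Method

The proofs in this appendix hold in any finite-dimensional real Hilbert space with a distinguished intercept vector $\mathbf 1$. About the weights, they use only that the operators $W-I$ are self-adjoint, have norm at most $\delta$, and lie in a given $k$-dimensional space.

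### A.1 Lemmas to be Used

Let $W=I+\Delta$, where $\Delta$ is self-adjoint and $\|\Delta\|\le\delta$. Put $D(\alpha)=2\langle y,\alpha\rangle-\|\alpha\|_{W^{-1}}^2$.

**Lemma A.1.** *Let $u$ minimize $\|y-u\|_W^2$ over a subspace $U$, and let $\alpha^*=W(y-u)$. Then $\alpha^*\perp U$, and every $\alpha\perp U$ satisfies*

$$D(\alpha)=\|y-u\|_W^2-\|\alpha-\alpha^*\|_{W^{-1}}^2.$$

*Proof.* The first claim is the normal equation. For the second, expand the last square and use $\langle u,\alpha\rangle=0$. ∎

**Lemma A.2.** *Let $P$ be the orthogonal projection onto a subspace $V$, and put $Q=I-P$ and $r=Qy$. Let*

$$F=\min_{v\in V}\|y-v\|_W^2,\qquad Y=\operatorname{span}\{r,\ Q\Delta(P\Delta)^{l-1}r:\ 1\le l\le t\}.$$

*Then $F\le(1+\varepsilon_t)\max_{\alpha\in Y}D(\alpha)$.*

*Proof.* We may assume $r\ne0$, so $F>0$. By Lemma A.1, it suffices to show that $F\le(1+\varepsilon_t)\|y-u\|_W^2$ for every $u\in Y^\perp$.

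Since $r\in Y\subseteq V^\perp$, we have the orthogonal sums

$$E=V\oplus\mathbb Rr\ \subseteq\ E'=Y^\perp\oplus\mathbb Rr.$$

Let $M$ be the compression of $W$ to $E'$. Its spectrum lies in $[1-\delta,1+\delta]$. Put $E_l=\operatorname{span}\{(P\Delta)^ir:0\le i\le l\}\subseteq E$. For $i<t$,

$$\Delta(P\Delta)^ir=(P\Delta)^{i+1}r+Q\Delta(P\Delta)^ir.$$

The last term lies in $Y$, so its projection onto $E'$ is a multiple of $r$. Hence $ME_l\subseteq E_{l+1}$ for $l<t$. It follows that $q(M)r\in E$ for every polynomial $q$ of degree at most $t$.

Let $\mathsf T_{t+1}$ be the Chebyshev polynomial of degree $t+1$, and define $q$ by

$$1-zq(z)=\frac{\mathsf T_{t+1}((1-z)/\delta)}{\mathsf T_{t+1}(1/\delta)}.$$

The denominator is $\cosh((t+1)\xi)$. For $|z-1|\le\delta$, the numerator has modulus at most one, so

$$2q(z)-zq(z)^2=\frac{1-(1-zq(z))^2}{z}\ge\frac1{(1+\varepsilon_t)z}.$$

Write $g=q(M)r=\beta r+v$ with $\beta\in\mathbb R$ and $v\in V$. Since $y-r\in V$, we have $\|g\|_W^2\ge\beta^2F$. Therefore

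$$\frac{\langle r,M^{-1}r\rangle}{1+\varepsilon_t}\le2\langle r,g\rangle-\|g\|_W^2\le2\beta\|r\|^2-\beta^2F\le\frac{\|r\|^4}{F}.$$

Finally, $y-u\in E'$ and $\langle r,y-u\rangle=\|r\|^2$. Cauchy–Schwarz gives $\|r\|^4\le\langle r,M^{-1}r\rangle\|y-u\|_W^2$. Combining this with the last display proves the claim. ∎

### A.2 Proof for the Common Dual Subspace (Lemma 3.1)

Work in $\mathbb R^n\oplus\mathbb R^d$, with the standard inner product on the second summand. Take response $(y,0)$, weight operator $W\oplus I$, and

$$V=\Big\{\big(Xc+c_0\mathbf 1,\ (c_j\sqrt{\gamma/p_j})_j\big):\ c\in\mathbb R^d,\ c_0\in\mathbb R\Big\}.$$

The weighted squared distance from $(y,0)$ to $V$ is $F_w(p)$. The space $V^\perp$ consists of the vectors

$$\tilde\alpha=\big(\alpha,\ -(\langle x_j,\alpha\rangle\sqrt{p_j/\gamma})_j\big),\qquad\alpha\perp\mathbf 1,$$

and $D(\tilde\alpha)=D_w(\alpha;p)$. Lemma A.1 gives the dual formula. Convexity follows because $D_w$ is affine in $p$.

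The first component of $P(z,0)$ is $Rz$, and $(W-I)\oplus0$ annihilates second components. Thus the first components of the generators of $Y$ in Lemma A.2 are among the vectors in (2). That lemma gives the first inequality.

The maximizer $\alpha$ is stationary under scaling, so

$$D_w(\alpha;p)=\|\alpha\|_{W^{-1}}^2+\gamma^{-1}\langle\alpha,\Gamma_p\alpha\rangle\ge\tfrac12\|\alpha\|^2.$$

Keeping only first components in Lemma A.1 gives $\|W(y-v)-\alpha\|_{W^{-1}}^2\le F_w(p)-D_w(\alpha;p)$. The third inequality now follows from the first. ∎

### A.3 Proof for the Design (Lemma 3.2)

For every $p$, we have $0\le\zeta\ell_j(p)\le1$ and

$$\sum_jp_j\ell_j(p)=\operatorname{tr}\big[(\Pi\Gamma_p\Pi+\zeta I)^{-1}\Pi\Gamma_p\Pi\big]\le m.$$

Each normalizing factor in (3) is therefore at most $e^{\zeta m}$. Since $p_j^{T+1}\le1$,

$$\prod_{i=1}^T\big(1+\zeta\ell_j(p^i)\big)\le d\,e^{T\zeta m}.$$

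Using $1+z\ge2^z$ on $[0,1]$, we obtain, for every $j$,

$$\frac1T\sum_{i=1}^T\ell_j(p^i)\le\frac1{\ln2}\Big(m+\frac{\ln d}{\zeta T}\Big)\le\frac{4m}{3\ln2}\le2m.\tag{4}$$

Now fix $p$, $w$ and $u=Xb+b_0\mathbf 1$. Take $\alpha$ from Lemma 3.1 and put $\omega=(\langle\alpha,\Gamma_p\alpha\rangle+\zeta\|\alpha\|^2)^{1/2}$. As $\alpha\in Z(p)$, Cauchy–Schwarz gives $|\langle x_j,\alpha\rangle|\le\omega\sqrt{\ell_j(p)}$. We also have $L_w(u)\ge2\langle y-u,\alpha\rangle-\|\alpha\|_{W^{-1}}^2$ and $\alpha\perp\mathbf 1$. Hence

$$\begin{aligned}
D_w(\alpha;p)&\le L_w(u)+2\omega\sum_j|b_j|\sqrt{\ell_j(p)}-\frac{\omega^2}{\gamma}+\frac\zeta\gamma\|\alpha\|^2\\
&\le L_w(u)+\gamma\Big(\sum_j|b_j|\sqrt{\ell_j(p)}\Big)^2+\frac\eta2D_w(\alpha;p).
\end{aligned}$$

Since $(1-\eta/2)^{-1}\le1+\eta$, Lemma 3.1 and Cauchy–Schwarz yield

$$F_w(p)\le(1+\eta)(1+\varepsilon_t)\Big[L_w(u)+\gamma\|b\|_1\sum_j|b_j|\ell_j(p)\Big].$$

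Average this over $p^1,\dots,p^T$, and apply (4) and the convexity of $F_w$. ∎

### A.4 Proof for the Rounding Step (Lemma 3.3)

Work in $\mathcal H_0=\operatorname{span}\{x_1,\dots,x_d\}$, where $\Gamma=\Gamma_p$ is positive definite. Replace $Z$ by its projection onto $\mathcal H_0$. This does not change the condition $h\perp Z$ for $h\in\mathcal H_0$. Let $\Pi$ be the orthogonal projection onto the new $Z$, and put

$$A_i=I-\Pi+(m-i/4)\Gamma.$$

We choose features $j_1,j_2,\dots$ and set $\mathcal H_i=\{g\in\mathcal H_0:g\perp x_{j_1},\dots,x_{j_i}\}$. We maintain two properties:

- The quadratic form $A_i$ is positive definite on $\mathcal H_i$.
- The sum $\Phi_i$ of the generalized eigenvalues of $\Gamma$ relative to $A_i$ on $\mathcal H_i$ is at most $2$.

*Initialization.* We have $A_0\succeq m\Gamma\succ0$. The operator

$$\Gamma^{1/2}\big[A_0^{-1}-(I+m\Gamma)^{-1}\big]\Gamma^{1/2}$$

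has rank at most $m$, because $A_0$ and $I+m\Gamma$ differ by $\Pi$. It is also bounded above by $\Gamma^{1/2}A_0^{-1}\Gamma^{1/2}\preceq I/m$. Its trace is thus at most one, and $\Phi_0\le1+\operatorname{tr}\Gamma\le2$.

*One step.* If $\mathcal H_i=\{0\}$, the selected features span $\mathcal H_0$, and we stop and take $h=0$. Otherwise, let $\kappa_a\in(0,2]$ be the current eigenvalues. Then $A_{i+1}$ is positive definite on $\mathcal H_i$, and the eigenvalues relative to it are $\mu_a=\kappa_a/(1-\kappa_a/4)$. They satisfy

$$\sum_a\mu_a\le4,\qquad\sum_a\mu_a-\Phi_i=\frac14\sum_a\kappa_a\mu_a\le\frac14\sum_a\mu_a^2.$$

Let $(f_a)$ be an $A_{i+1}$-orthonormal eigenbasis of $\mathcal H_i$, so that $\sum_jp_j\langle x_j,f_a\rangle^2=\mu_a$. For $x_j\not\perp\mathcal H_i$, restricting to $\mathcal H_i\cap x_j^\perp$ lowers the sum of the eigenvalues by exactly

$$\frac{\sum_a\mu_a\langle x_j,f_a\rangle^2}{\sum_a\langle x_j,f_a\rangle^2}.$$

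The $p$-averages of the numerator and denominator are $\sum_a\mu_a^2$ and $\sum_a\mu_a$. Some $j$ therefore makes the ratio at least $\frac14\sum_a\mu_a^2$. Choosing it as $j_{i+1}$ gives $\Phi_{i+1}\le\Phi_i$.

*Conclusion.* Let $S=\{j_1,\dots,j_s\}$. Since $s/4-m\ge s/8$, positivity of $A_s$ gives, for all $g\in\mathcal H_s$,

$$\langle Xc,g\rangle^2\le\Big(\sum_j\frac{c_j^2}{p_j}\Big)\langle g,\Gamma g\rangle\le\frac8s\Big(\sum_j\frac{c_j^2}{p_j}\Big)\|(I-\Pi)g\|^2.$$

Thus $(I-\Pi)g\mapsto\langle Xc,g\rangle$ is a well-defined linear functional on $(I-\Pi)\mathcal H_s$. Its representing vector $h$ is orthogonal to $Z$ and satisfies the required norm bound. Moreover, $\langle h,g\rangle=\langle Xc,g\rangle$ on $\mathcal H_s$, so $Xc-h\in\operatorname{span}\{x_j:j\in S\}$. ∎

### A.5 Proof of the Guarantee (Theorem 3.4)

Set $\gamma=32/(\tau s)$, compute $\bar p$, and apply Lemma 3.3 to $\bar p$ and $Z(\bar p)$. The resulting $S$ depends on neither $w$ nor $b$.

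Fix $w\in\mathcal W$. Let $v=Xc+c_0\mathbf 1$ solve (1) at $\bar p$. Take $\alpha$ from Lemma 3.1 and $h$ from Lemma 3.3. The predictor $v-h$ uses only $S$ and the intercept, and $\langle\alpha,h\rangle=0$. Therefore

$$\begin{aligned}
L_w(S)&\le L_w(v)+2\langle W(y-v)-\alpha,h\rangle+\|h\|_W^2\\
&\le L_w(v)+\tau\|W(y-v)-\alpha\|_{W^{-1}}^2+(1+\tau^{-1})\|h\|_W^2.
\end{aligned}$$

The last term is at most $(4/\tau)\|h\|^2\le\gamma\sum_jc_j^2/\bar p_j$, which is the penalty in (1). By Lemma 3.1,

$$L_w(S)\le\Big(1+\frac{\tau\varepsilon_t}{1+\varepsilon_t}\Big)F_w(\bar p).$$

Lemma 3.2 gives the stated inequality. The operation count is verified next. ∎

### A.6 The Full Procedure of the Proposed Method

1. Set $\gamma=32/(\tau s)$ and $\zeta=\gamma\eta/4$.
2. Run (3) for $T=O(s\log(2d)/(\eta m))$ rounds to obtain $\bar p$.
3. Compute $Z(\bar p)$.
4. For at most $s$ steps, add the feature that minimizes $\Phi_{i+1}$ in Appendix A.4.

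To compute $Z(p)$, store $(R\Delta_\theta)^lr$ by its monomial coefficients and increase $l$ one step at a time. This takes $O((k+1)m)$ matrix–vector products. In step 4, each potential equals $\operatorname{tr}(\hat A^{-1}\hat\Gamma)$, where $\hat A$ and $\hat\Gamma$ are the matrices of the two forms in any basis of the subspace. Every step is therefore linear algebra of polynomial size.

## B. Proofs for Optimality

### B.1 Upper Bound (Theorem 4.1(i))

Put $g=1-\varepsilon_t/\varepsilon$. Apply Theorem 3.4 with

$$\tau=g/2,\qquad\eta=g\varepsilon/6,\qquad s=\big\lceil768\,mB^2/(g^2\varepsilon)\big\rceil.$$

Since $(1+\tau)\varepsilon_t\le\varepsilon-g\varepsilon/2$, the leading factor is at most $1+\varepsilon-g\varepsilon/4\le3/2$. Also $64mB^2/(\tau s)\le g\varepsilon/6$. Hence

$$L_w(S)\le(1+\varepsilon-g\varepsilon/4)L_w^*+g\varepsilon/4\le L_w^*+\varepsilon\max\{1,L_w^*\}.\qquad∎$$

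### B.2 Lower Bound (Theorem 4.1(ii))

The claim is trivial for $t>k$. Otherwise, fix an integer $s\ge0$ and put $G=\min\{2\varepsilon,\varepsilon_{t-1}\}$. We construct an instance that has an $\varepsilon$-sufficient set of size at most $s$ only if

$$\varepsilon\ge G-\frac{4G^2s}{B^2\binom kt}.\tag{5}$$

This proves the claim, because $G\le2\varepsilon$ and $1-\varepsilon/G\ge\frac12(1-\varepsilon/\varepsilon_{t-1})$. We first treat $1\le t\le k$.

**Samples and weights.** Let $M=2s+2$. The dataset has one row for each outcome of the following independent uniform choices:

- a level $l\in\{0,\dots,t-1\}$ and a permutation $\pi$ of $[k]$;
- two signs $\sigma,\sigma'$;
- a sign $\omega_{\theta,i}$ for each $\theta\in\{\pm1\}^k$ and $i\in[M]$.

Put $A=\{\pi(1),\dots,\pi(l)\}$, $e=\pi(l+1)$ and $A'=A\cup\{e\}$. The weights

$$w_\theta=1-\delta\sigma\theta_e,\qquad\theta\in\{\pm1\}^k,$$

form a $k$-dimensional family in $\mathcal W_\delta$.

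For a function $f$ on the subsets of $[k]$ of size at most $t$, define the column

$$Jf=\sqrt{t\coth\xi}\ \sigma'\big(f(A)+\sigma f(A')\big).$$

Write $\mathcal E_\theta(f,g)=\langle Jf,W_\theta Jg\rangle$. Averaging over the signs gives

$$\mathcal E_\theta(f,g)=t\coth\xi\ \mathbb E\big[f(A)g(A)+f(A')g(A')-\delta\theta_e\big(f(A)g(A')+f(A')g(A)\big)\big].$$

**Two explicit residuals.** Let $\chi_\theta(A)=\prod_{i\in A}\theta_i$, and let $\bar g_l$ be the average of $\chi_\theta g$ over sets of size $l$. If $f(A)=\chi_\theta(A)\phi_{|A|}$, then

$$\mathcal E_\theta(f,g)=\coth\xi\sum_{l=0}^{t-1}\big[(\phi_l-\delta\phi_{l+1})\bar g_l+(\phi_{l+1}-\delta\phi_l)\bar g_{l+1}\big].\tag{6}$$

Put $C=\cosh t\xi$, $H=\sinh t\xi$ and $a=\sqrt{GCH}$. Note that $GH^2\le1$. Define

$$f_\theta(A)=\frac aC\chi_\theta(A)\cosh((t-|A|)\xi),\qquad f_\theta^0(A)=\frac aH\chi_\theta(A)\sinh((t-|A|)\xi).$$

Both functions equal $a$ at $\emptyset$. Since $\delta\cosh\xi=1$, both profiles satisfy $2\phi_l=\delta(\phi_{l-1}+\phi_{l+1})$. Only the boundary terms of (6) remain, and the addition formulas give

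$$\mathcal E_\theta(f_\theta,g)=\frac{aH}{C}g(\emptyset),\qquad\mathcal E_\theta(f_\theta^0,g)=\frac{aC}{H}g(\emptyset)-\frac aH\bar g_t.$$

In particular, $\mathcal E_\theta(f_\theta,f_\theta)=GH^2$ and $\mathcal E_\theta(f_\theta^0,f_\theta^0)=GC^2=GH^2+G$. For every $g$ with $g(\emptyset)=a$, positivity of $\mathcal E_\theta$ now implies

$$\mathcal E_\theta(g,g)\ge2\mathcal E_\theta(f_\theta^0,g)-\mathcal E_\theta(f_\theta^0,f_\theta^0)=GH^2+G-\frac{2a}{H}\bar g_t.\tag{7}$$

**Response and features.** Let $1_\emptyset$ be the indicator of the empty set. Put $y=J(a1_\emptyset)$ and $u_\theta=y-Jf_\theta$. The features are

$$x_{\theta,i}=\frac{u_\theta}{B}+\frac{\nu_{\theta,i}}{\sqrt2},\qquad\nu_{\theta,i}=\omega_{\theta,i}-\frac1M\sum_{i'}\omega_{\theta,i'}.$$

The unweighted norm $\|Jf\|^2$ is a nonnegative combination of the values $f(A)^2$. Hence

$$\|u_\theta\|^2\le\|Jf_\theta\|^2\le\frac{GH^2}{1-\delta}\le\frac{B^2}2.$$

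Since $\nu_{\theta,i}\perp u_\theta$ and $\|\nu_{\theta,i}\|\le1$, every feature has norm at most one. Giving coefficient $B/M$ to each of $x_{\theta,1},\dots,x_{\theta,M}$ produces $u_\theta$. Thus $L_{w_\theta}^*\le GH^2\le1$.

**No small set serves all users.** Let $|S|\le s$, and let $c$ be supported on $S$. Write $\theta^j$ for the sign vector of feature $j$. The residual of the model $(c,c_0)$ is

$$Jg-\frac1{\sqrt2}\sum_jc_j\nu_j-c_0\mathbf 1,\qquad g=a1_\emptyset+\frac1B\sum_jc_j(f_{\theta^j}-a1_\emptyset).$$

Its three terms are $W_\theta$-orthogonal, and $g(\emptyset)=a$. The signs $\omega$ are independent of the weights, which have mean one. Since $s\le M/2$, Cauchy–Schwarz gives

$$\Big\|\sum_jc_j\nu_j\Big\|_{W_\theta}^2=\sum_{\theta'}\Big[\sum_ic_{\theta',i}^2-\frac1M\Big(\sum_ic_{\theta',i}\Big)^2\Big]\ge\frac12\sum_jc_j^2.$$

Let $\rho_j(\theta)$ be the average of $\chi_\theta\chi_{\theta^j}$ over sets of size $t$. Then $\bar g_t=\frac a{BC}\sum_jc_j\rho_j(\theta)$. By (7), the risk of the model is at least

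$$GH^2+G-\frac{2G}{B}\sum_jc_j\rho_j(\theta)+\frac14\sum_jc_j^2\ \ge\ GH^2+G-\frac{4G^2}{B^2}\sum_{j\in S}\rho_j(\theta)^2.$$

For uniform $\theta$, orthogonality of the characters gives $\mathbb E\rho_j(\theta)^2=1/\binom kt$. An $\varepsilon$-sufficient set must have $L_{w_\theta}(S)\le GH^2+\varepsilon$ for every $\theta$. Averaging over $\theta$ proves (5).

To make the weights functions of the input, as covariate shift requires, append one normalized feature that encodes $(e,\sigma)$. Like the intercept, it is $W_\theta$-orthogonal to every $Jg$ and every $\nu_j$, so the argument is unchanged.

**The case $t=0$.** Take $w=\mathbf 1$, $y=\sqrt G\,\sigma'$ and one block of features $x_i=y/B+\nu_i/\sqrt2$, $i\in[M]$. They have norm at most one because $G=2\varepsilon\le B^2/2$, and $L_w^*=0$. A model on at most $s$ features has risk at least

$$G\Big(1-\frac1B\sum_jc_j\Big)^2+\frac14\sum_jc_j^2\ge G-\frac{4G^2s}{B^2}.$$

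This proves (5). ∎

### B.3 Exponential Cost of a Fixed Penalty (Theorem 4.2)

Take one row for each $(e,\sigma,\sigma')\in[k]\times\{\pm1\}^2$. For $\theta\in\{\pm1\}^k$ with $\theta_1=1$, put

$$y=\sigma',\qquad x_\theta=\sigma\sigma'\theta_e,\qquad w_\theta=1+\delta\sigma\theta_e.$$

Append the feature $\sigma$, so that the weights are functions of the input. This feature and the intercept are $W_\theta$-orthogonal to $y$ and to all other features, so their coefficients vanish. For the remaining coefficients, the Lasso objective is

$$1-2\delta\langle x_\theta,Xb\rangle+\|Xb\|^2+\lambda\|b\|_1.\tag{8}$$

Let $z=\langle x_\theta,Xb\rangle$. We have $\|Xb\|^2\ge z^2$ and $\|b\|_1\ge z$. Since $|\langle x_\theta,x_{\theta'}\rangle|<1$ for $\theta'\ne\theta$, the latter is an equality only if $b$ is nonnegative and supported on $\theta$. Thus (8) is at least $1-(2\delta-\lambda)z+z^2$, and its unique minimizer has the single nonzero coefficient $b_\theta=\delta-\lambda/2$. The risk is $1-\delta^2+\lambda^2/4$. This proves (i).

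For uniform $\theta$, the variable $|\langle x_\theta,x_{\theta'}\rangle|$ is distributed as the absolute mean of $k$ independent signs. By Hoeffding's inequality, it is at least $\lambda/(2\delta)$ with probability at most $2\exp(-k\lambda^2/(8\delta^2))$. Under the hypothesis of (ii), a union bound gives a $\theta$ for which all these correlations with $S$ are below $\lambda/(2\delta)$. Then (8) exceeds $1$ for every nonzero $b$ supported on $S$. This proves (ii). ∎

### B.4 Refitting with the Lasso (Corollary 4.3)

Put $\beta=\sqrt\varepsilon/B\le1$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Apply Theorem 3.4 in $\mathbb R^n\oplus\mathbb R^d$, as Appendix A permits. Use features $(x_j,\beta e_j)/\sqrt2$, response $(y,0)$, intercept $(\mathbf 1,0)$, weights $W\oplus I$, $\tau=1$ and $\eta=\varepsilon$.

Fix $w$, put $\Lambda=\max\{1,L_w^*\}$, and compare with the coefficients $\sqrt2\,b$, where $b$ attains $L_w^*$. After rescaling, we obtain $c$ supported on $S$ and $c_0$ such that

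$$L_w(Xc+c_0\mathbf 1)+\beta^2\|c\|_2^2\le(1+4\varepsilon)(L_w^*+17\varepsilon)\le L_w^*+55\varepsilon\Lambda\le29\Lambda.$$

Hence $\lambda\|c\|_1\le\lambda\sqrt{29\Lambda s}/\beta\le6\varepsilon\Lambda$. The risk of the Lasso on $S$ is at most its objective value at $(c,c_0)$, which is at most $L_w^*+61\varepsilon\Lambda$. ∎
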